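# Limit Distributions of Genetic Algorithms with a State Dependent Fitness Function: The Power of the Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Simple Genetic Algorithm (GA) whose strings code the $m$ actions of a population game with positive continuous payoffs. The coding must be chosen before the payoffs are known. For every population size, the long run law of the action frequencies is a mixture of multinomial laws and depends continuously on the selection probabilities. We prove a converse: on compact sets avoiding a proper algebraic subset, every map with these two properties is a uniform limit of the long run laws of GAs, for all crossover operators at once. We also construct one sequence of GAs, depending only on $m$, whose limit distributions concentrate on the equilibria of every such game, with no exceptional set. Both constructions use very long, redundant codings and small mutation probabilities, and neither gives a useful time bound. Finally, an example shows that Dawid's conjecture, that the limit distribution favors the locally stable homogeneous states, fails if the mutation probability tends to zero before the population grows.

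## 1. Introduction

Genetic Algorithms (GAs) were introduced by Holland [15], and their exact theory rests on the Markov chain model of Nix and Vose [20] and Davis and Principe [5]. With positive mutation probability this chain has a unique limit distribution. If mutations are rare, it lives almost entirely on populations consisting of copies of a single string. For static optimization problems, Cerf [4] and de Silva and Suzuki [8] give conditions, involving increasing selection pressure, under which this string is optimal.

Economists use the GA as a model of social learning (e.g., Arifovic [1]). A string then codes an action, and its fitness is the payoff of this action in the current population. Dawid [6] began the mathematical analysis of such systems. He determined which homogeneous states are locally stable for the expected dynamics, proved that strict equilibria are among them, and observed that stability can depend on the coding. He left open how the limit distribution divides its weight, and conjectured that it favors the locally stable states. Local stability under recombination has since been studied in greater generality by Arigapudi, Edhan, Heller, and Hellman [2]. These local results do not decide whether genetic learning leads to equilibrium in the long run.

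Related questions have been studied for other learning processes. Kandori, Mailath, and Rob [16] use rare mutations to select equilibria, and Fudenberg and Imhof [11] reduce imitation processes with rare mutations to a chain on the homogeneous states. Bergin and Lipman [3] show that, in a given game, suitable state dependent mutation rates select any invariant distribution of the unperturbed process. García and Traulsen [12] show that the structure of mutations affects the evolution of cooperation. As for learning in all games, Hart and Mas-Colell [13] prove an impossibility theorem for deterministic uncoupled dynamics. The positive results of Foster and Young [10] and Hart and Mas-Colell [14] use stochastic rules which store past play and explicitly test it for optimality.

In this paper we ask what the unmodified GA can learn. For one fixed game the question is trivial, because a redundant coding can favor any action. We therefore fix the coding first and regard the limit distribution as a function of the game. For finitely many actions and positive continuous payoffs we obtain two main results.

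Proposition 8 determines the uniform closure of these functions for every population size, on compact sets avoiding a proper algebraic subset. Only the obvious restrictions survive. This is an analogue for genetic learning of the Sonnenschein–Mantel–Debreu theorem on excess demand (see Debreu [7]). It implies that any scale invariant measurable rule assigning an outcome to each matrix game is implemented, for almost all matrices, by a single sequence of GAs.

Proposition 9 gives a single sequence of GAs whose limit distributions concentrate on the equilibria of every game. This includes games whose only equilibrium is mixed and unstable under selection. The codings in both results are very long and the mutation probabilities very small, so the results concern what is possible and not what is fast.

The mechanism is a failure of detailed balance. A reversible substitution process has a limit distribution of Boltzmann type (Sella and Hirsh [22]), but for the sampling scheme of the GA reversibility is only an approximation (Manhart, Haldane, and Morozov [19]). The idea that steady states without detailed balance can compute comes from physics; see Floyd, Dinner, Murugan, and Vaikuntanathan [9] and the approximation theorem of Lipka-Bartosik *et al.* [18]. There the designer chooses the network and its rates. Here the network is the binary cube, all bits mutate equally often, the rates are dictated by an unknown game, and we may only assign actions to vertices.

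## 2. The Markov model of a Genetic Algorithm with coded actions

There are $m\ge2$ actions and $n\ge2$ individuals. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$, with vertices $e_1,\dots,e_m$. Let $\Delta_n$ consist of its points whose coordinates are multiples of $1/n$. A *payoff function* is a continuous map $u:\Delta\to(0,\infty)^m$. A point $x$ is an *equilibrium* if $u_a(x)\le x^Tu(x)$ for all $a$. By Nash's fixed point argument an equilibrium always exists. In a *matrix game* we have $u(x)=Ux$.

A population is a list of $n$ strings from $\Omega=\{0,1\}^l$. It is *homogeneous* if all its strings are equal. A *coding* is a map $c:\Omega\to\{1,\dots,m\}$. If the actions occur with frequencies $z\in\Delta_n$, string $k$ has fitness $u_{c(k)}(z)$.

The $n$ offspring are produced independently, as in [6, 20]. Two parents are drawn independently with probabilities proportional to fitness. An independent random set of positions is copied from the first parent, and the remaining positions from the second. Then each bit is flipped independently with probability $\mu\in(0,\frac12)$. By a *crossover operator* we mean any law of the random set. This includes one point and uniform crossover with any crossover probability $\chi$.

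Every transition has probability at least $\mu^{nl}$. Hence the chain converges to a unique limit distribution, at a geometric rate that is uniform in the payoffs and the crossover operator.

The payoffs enter only through the *shares*

$$s_a(z)=\frac{u_a(z)}{n\,z^Tu(z)},\qquad z\in\Delta_n,\ z_a>0. \tag{1}$$

This is the probability that a parent is a specified individual playing $a$. Let $\mathcal S$ be the set of all positive arrays $s$ with $\sum_a nz_as_a(z)=1$ for every $z$. Each such array comes from a payoff function. The *outcome* $\Pi(s)$ of a GA is the law of the action frequencies under its limit distribution. We measure distances between laws in total variation.

Let $K\subset\mathcal S$ be compact. We call a map $\Psi$ from $K$ to the laws on $\Delta_n$ *attainable* if for every $\varepsilon>0$ there are $l$, $c$, and $\mu$ such that

$$\|\Pi(s)-\Psi(s)\|\le\varepsilon\quad\text{for all } s\in K \text{ and all crossover operators.}$$

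Uniform limits of attainable maps are attainable.

For $x\in\Delta$, let $B_x$ be the law of the action frequencies in $n$ independent draws from $x$. Let $\mathcal B$ be the convex hull of these laws, which is compact. Given the current population, the offspring are independent and identically distributed. Therefore $\Pi(s)\in\mathcal B$. Moreover $\Pi$ is continuous, because the transition matrix is continuous in $s$ and its stationary distribution is unique.

As an auxiliary device we use *random codings* $\xi:\Omega\to\Delta$. Here an individual with string $k$ draws its action from the *lottery* $\xi(k)$, independently of everything else. Selection then acts on the realized actions according to (1). Ordinary codings are the case in which all lotteries are vertices.

Consider a population without mutation in which $N_t$ individuals use lottery $y$ and the others use $x$. After the actions are drawn, let $P$ be the total share of the first group. Then $N_{t+1}$ is binomial with parameters $n$ and $P$. Define

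$$\rho(x,y)=n\,\Pr(N_t\text{ reaches }n\mid N_0=1).$$

In each step the process is absorbed with probability at least $2^{1-n}$. Hence $\rho$ is a positive rational function of $(s,x,y)$ without poles on $\mathcal S\times\Delta^2$. By symmetry $\rho(x,x)=1$. We usually suppress the argument $s$.

Let $p=(p_k)_{k\in\Omega}$ be the stationary distribution of the continuous time chain which moves from $k$ to each string $j$ at Hamming distance one with rate $\rho(\xi(k),\xi(j))$. The next proposition is the reduction of Fudenberg and Imhof [11], with the uniformity that we need.

**Proposition 1.** Fix a random coding. As $\mu\to0$, the limit distribution tends to the law which gives weight $p_k$ to the homogeneous population of strings $k$. The convergence is uniform over compact subsets of $\mathcal S$ and over all crossover operators.

**Proof.** With probability at least $n^{1-2n}$, all $2n$ parents of a generation are the same individual. So for small $\mu$ the next population is homogeneous with probability at least $n^{-2n}$. A homogeneous population is left with probability at most $nl\mu$. Thus excursions from the homogeneous populations have bounded expected length, and the other populations have total weight $O(\mu)$.

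Observe the chain only when it is homogeneous. The stationary distribution of the observed chain is the conditioned limit distribution. Start from $k$, and let $j$ be a neighbor of $k$. With probability $n\mu+O(\mu^2)$ the next population consists of one $j$ and $n-1$ copies of $k$. The probability of two or more mutations before the next observation is $O(\mu^2)$.

As long as only $k$ and $j$ are present, an unmutated offspring equals the parent from which it takes the one differing bit. Whatever the crossover operator, the number of copies of $j$ therefore follows the process $N_t$. So the observed chain moves from $k$ to a neighbor $j$ with probability $\mu\rho(\xi(k),\xi(j))+O(\mu^2)$, and to more distant strings with probability $O(\mu^2)$. All constants depend only on $n$ and $l$. We divide these probabilities by $\mu$ and use the continuity of the stationary distribution on irreducible rate matrices. ■

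Crossover thus has no influence on the limit $\mu\to0$, although it enters the stability conditions of [6]. This leads to a counterexample to the conjecture made there. Let the strings $00,01,10,11$ code four different actions, with

$$U=\begin{pmatrix}1&20&20&1/20\\ 1/20&1&1&1/2\\ 1/20&1&1&1/2\\ 20&2&2&1\end{pmatrix}.$$

The string $11$ is a strict equilibrium. The states $01$ and $10$ are unstable because they have fitter neighbors. By [6, Propositions 1–3], the linearization at $00$ has the eigenvalue $20(1-\chi)$ for one point crossover and $20(1-\chi/2)$ for uniform crossover. For $0<\chi<0.95$ the only stable homogeneous state is therefore $11$.

Since $U_{jk}U_{kj}=1$, two competing strings have a constant fitness ratio. If a mutant is worse by a factor $\theta$ and has frequency $t$, its total share is $P=t/(t+\theta(1-t))$. The inequality of arithmetic and geometric means gives

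$$1+(\theta-1)P=\frac{\theta}{t+\theta(1-t)}\le\theta^t.$$

So $\theta$ raised to the number of mutants is a supermartingale, and the fixation probability is at most $\theta^{1-n}$.

For $\theta=2$ we have $P\ge\max(t/2,t^2)$. This gives $1+15P\ge1+6t\ge16^t$ for $t\le\frac12$, and $1+15P\ge16t^2\ge16^t$ for $t\ge\frac12$. The resulting submartingale shows that the fixation probability is at least $16^{-n}$. A fitter mutant is fixed with probability at least $1/n$. As $p_{01}=p_{10}$, the balance equations yield

$$p_{00}/p_{01}\ge20^{n-1}/n,\qquad p_{11}/p_{01}\le16^n.$$

Letting first $\mu\to0$ and then $n\to\infty$, all the weight goes to the unstable state $00$, which is not even an equilibrium.

Next we remove the random codings. Mutation itself supplies the randomness.

**Proposition 2.** For every random coding $\xi$, the map $s\mapsto\sum_kp_k(s)B_{\xi(k)}$ is attainable on every compact $K\subset\mathcal S$.

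**Proof.** By Proposition 1, fix $\mu$ such that the outcome of the random coding is within $\varepsilon$ of this map, for all $s\in K$ and all crossover operators. Append $d$ blocks of $D$ bits to the strings. Let the action depend on the original string $k$ and the $d$ block parities, in such a way that uniformly distributed parities give a law within $m2^{-d}$ of $\xi(k)$. This is an ordinary coding.

Any crossover operator on the long strings induces one on the first $l$ bits. Let $Y_t$ list the first $l$ bits and the action of each individual. Let $Q$ be the transition matrix of this list under the random coding and the induced operator.

Mutation flips each block parity independently with probability $\frac12(1-(1-2\mu)^D)$. Hence, given the whole current population, the law of $Y_{t+1}$ is within

$$\delta=n\left(m2^{-d}+d(1-2\mu)^D\right)$$

of $Q(Y_t,\cdot)$. The long run law $\nu$ of $Y_t$ therefore satisfies $\|\nu-\nu Q\|\le\delta$.

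The rows of $Q$ have a common part of mass at least $\mu^{nl}$, so $Q$ contracts distances by the factor $1-\mu^{nl}$. Consequently $\nu$ is within $\delta\mu^{-nl}$ of the stationary law of $Q$. Choosing first $d$ and then $D$ large makes this smaller than $\varepsilon$. ■

## 3. Fixation probabilities

In this section we show how the shares can be recovered from products of transition rates around closed loops.

Let $W_a(x)$ be the expected share of an individual playing $a$ when the other $n-1$ draw from $x$. Let $\omega_1,\dots,\omega_n$ be the individual shares when all draw from $x$, and put $C(x)=E\sum_i\omega_i^2$. Then $x^TW(x)=1/n$ and $C(x)\ge1/n$. Formula (2) below is derived by the expansion method of Rousset [21] and Lessard and Ladret [17].

**Proposition 3.** For $x,y\in\Delta$ and $v=y-x$,

$$\frac{d}{d\delta}\rho(x,x+\delta v)\Big|_{\delta=0}=\frac{n\,v^TW(x)}{C(x)}. \tag{2}$$

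Moreover, the function $\rho(\cdot,\cdot)$ determines $s$.

**Proof.** Put $\alpha=v^TW(x)$. If one individual alone changes its lottery from $x$ to $x+\delta v$, its expected share rises by $\delta\alpha$. By symmetry, that of each other individual falls by $\delta\alpha/(n-1)$. If $i$ individuals change, their expected total share is therefore

$$\frac in+\delta\alpha\,\frac{i(n-i)}{n-1}+O(\delta^2).$$

The fixation probability is $1/n$ plus the sum of the expected increments of $N_t/n$. The expected number of visits to each transient state is continuous in $\delta$. Hence the derivative of the fixation probability is

$$\frac{\alpha}{n-1}\sum_{t\ge0}E[N_t(n-N_t)],$$

with the expectations taken at $\delta=0$. There we have

$$E[N_{t+1}(n-N_{t+1})\mid N_t=i]=n(n-1)\,i(n-i)\,E[\omega_1\omega_2]=(1-C(x))\,i(n-i).$$

So the sum equals $(n-1)/C(x)$, which proves (2).

Suppose that $s\ne s'$ have the same $\rho$, and mark the quantities belonging to $s'$ by a prime. Taking $y=e_a$ in (2) gives $(W_a-1/n)/C=(W_a'-1/n)/C'$. This common value is bounded, so

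$$W_a-W'_a=O(|C-C'|). \tag{3}$$

Among the points of $\Delta_n$ where $s$ and $s'$ differ, choose $z$ with $z_1$ maximal, and put $d=n(1-z_1)$. The individual shares sum to one. Hence $d\ge1$, and $s_a(z)\ne s'_a(z)$ for some $a\ne1$ with $z_a>0$.

Let $\bar x=(x_2,\dots,x_m)$ tend to zero. Only populations with at least $d$ individuals not playing action 1 contribute to $C-C'$. Thus $C-C'=O(|\bar x|^d)$. In $W_a-W_a'$ one of these individuals is prescribed. So $W_a-W_a'$ is a homogeneous polynomial of degree $d-1$ in $\bar x$, plus $O(|\bar x|^d)$. The coefficient belonging to the action counts $nz-e_a$ of the other individuals is a positive multiple of $s_a(z)-s_a'(z)$. The polynomial is therefore not zero, which contradicts (3). ■

We abbreviate $\rho(x,y)$ by $\rho_{xy}$ and define, for three lotteries,

$$T(x,y,z)=\frac{\rho_{xy}\,\rho_{yz}\,\rho_{zx}}{\rho_{yx}\,\rho_{zy}\,\rho_{xz}}.$$

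In accordance with Kolmogorov's criterion, we call $s$ *reversible* if $T\equiv1$. The reversible arrays form a closed set $Z\subset\mathcal S$.

Fix a lottery $o$ and put $g(x)=\rho_{ox}/\rho_{xo}$. For $s\in Z$ we have $g(y)/g(x)=\rho_{xy}/\rho_{yx}$. Since $\rho_{xx}=1$, the derivatives of $\rho$ in its two arguments are opposite on the diagonal. Thus (2) gives, for $s\in Z$,

$$\log\frac{g(y)}{g(x)}=I(x,y):=2n\int_0^1\frac{(y-x)^TW(x+t(y-x))}{C(x+t(y-x))}\,dt. \tag{4}$$

**Proposition 4.** The set $Z$ lies in a proper algebraic subset of $\mathcal S$. The payoffs whose shares lie in $Z$ form a Lebesgue null set, both among the matrix games and among the state independent payoff vectors.

**Proof.** Take $x=e_1$, $z=e_2$, and $y=(e_1+e_2)/2$. Then $T(x,y,z)$ is rational in the shares, and also in the entries of a payoff matrix or vector. A payoff vector is a matrix game with equal columns. So it suffices to find one payoff vector with $T\neq1$.

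Let $u_2=\theta$ and let all other payoffs be 1. When $y$ competes with $x$ or with $z$, all individuals play the same action with probability at least $2^{-n}$. In this event the mutant takes over at once with probability $n^{-n}$. So the four factors of $T$ involving $y$ lie between $(2n)^{-n}$ and $n$. As $\theta\to\infty$ we have $\rho_{xz}\to n$ and $\rho_{zx}\to0$. Hence $T\to0$. ■

For $m=n=2$ this triangle can be computed by hand. If $w$ is the share of action 1 in a mixed population, then

$$T=\left(\frac{w\,(1+4(1-w)^2)}{(1-w)(1+4w^2)}\right)^2.$$

Numerator and denominator inside the bracket differ by $(2w-1)^3$. Thus any payoff difference drives the population around the triangle. A coding which repeats the triangle many times can use this drift to carry the population toward either action, including the worse one.

Triangles alone need not reveal $s$, so we use a larger family of loops. A *layer* is an ordered pair of lotteries, written $xy$. For layers $\gamma=xy$ and $\gamma'=x'y'$ put

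$$q(\gamma,\gamma')=\rho_{yx}\rho_{xx'}+\rho_{xy}\rho_{yy'},\qquad\tau(\gamma,\gamma')=\frac{q(\gamma,\gamma')}{q(\gamma',\gamma)}.$$

A *loop* is a finite sequence of layers which ends where it starts. Its *gain* is the product of $\tau$ over its steps. Every gain is a positive continuous function of $s$.

**Proposition 5.** If every loop has the same gain at $s$ and at $s'$, then $s=s'$ or both arrays lie in $Z$.

**Proof.** From the definition,

$$\tau(xx,yy)=\frac{\rho_{xy}}{\rho_{yx}},\qquad\tau(xx,xy)=\frac1{\rho_{yx}},\qquad\tau(zy,zz)=\rho_{yz},$$

$$\tau(xy,zz)=\frac{\rho_{yx}\rho_{xz}+\rho_{xy}\rho_{yz}}{\rho_{zx}+\rho_{zy}},\qquad\tau(xy,zy)=\frac{\rho_{yx}\rho_{xz}+\rho_{xy}}{\rho_{yz}\rho_{zx}+\rho_{zy}}.$$

The loop $(xx,yy,zz,xx)$ has gain $T=T(x,y,z)$, so $s$ and $s'$ have the same function $T$. Assume that it is not identically 1. Being rational, it then differs from 1 on a dense subset of $\Delta^3$.

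The loops $(xx,xy,zz,xx)$ and $(xx,xy,zy,zz,xx)$ have the gains

$$\frac{1+T\beta_1}{1+\beta_1}\quad\text{and}\quad\frac{1+T\beta_2}{1+\beta_2},\qquad\text{where}\quad\beta_1=\frac{\rho_{zy}}{\rho_{zx}},\quad\beta_2=\frac{\rho_{zy}}{\rho_{yz}\rho_{zx}}.$$

Where $T\ne1$, these gains determine $\beta_1$ and $\beta_2$, and hence $\rho_{yz}=\beta_1/\beta_2$. By continuity $s$ and $s'$ have the same $\rho$. Proposition 3 gives $s=s'$. ■

## 4. Characterization of the limit distributions

We now build the codings. We write $\langle\nu\rangle$ for a positive measure $\nu$ divided by its total mass.

**Proposition 6.** Let $\gamma_i=x_iy_i$, $i=0,\dots,N$, be layers, and put $h_i=\prod_{j<i}\tau(\gamma_j,\gamma_{j+1})$. Then

$$\Big\langle\sum_{i=0}^Nh_i\big(\rho(y_i,x_i)B_{x_i}+\rho(x_i,y_i)B_{y_i}\big)\Big\rangle \tag{5}$$

is attainable on every compact $K\subset\mathcal S$.

**Proof.** Extend the sequence by repeating $\gamma_0,\dots,\gamma_N,\gamma_N,\dots,\gamma_0$ periodically, and define $h_w$ for all $w\ge0$ by the same product. We have $\tau(\gamma,\gamma)=1$ and $\tau(\gamma,\gamma')\tau(\gamma',\gamma)=1$. So the pairs $(\gamma_w,h_w)$ have period $2N+2$, and each original pair occurs twice in a period.

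Use strings of length $L+M$. Let $w$ be the number of ones among the first $L$ bits, and let $\sigma$ be the parity of the last $M$ bits. Assign the lottery $x_w$ if $\sigma=0$ and $y_w$ if $\sigma=1$.

Every string has $L-w$ neighbors which raise $w$, $w$ neighbors which lower it, and $M$ neighbors which change $\sigma$. Hence $(w,\sigma)$ is a Markov chain under the rates of Proposition 1. Denote its stationary distribution by $p(w,\sigma)$.

Fix $L$ and let $M\to\infty$. The error terms below are uniform on $K$, because there $\rho$ is bounded above and away from zero. Balance at $(w,0)$ gives

$$p(w,0)\rho(x_w,y_w)-p(w,1)\rho(y_w,x_w)=O(1/M).$$

We may therefore write

$$p(w,0)=a_w\rho(y_w,x_w),\qquad p(w,1)=a_w\rho(x_w,y_w)+O(1/M).$$

The flows between levels $w$ and $w+1$ are equal, so

$$(L-w)\,a_w\,q(\gamma_w,\gamma_{w+1})=(w+1)\,a_{w+1}\,q(\gamma_{w+1},\gamma_w)+O(1/M).$$

It follows that $a_w=a_0\binom Lwh_w+O(1/M)$. By Proposition 2, the map

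$$\Big\langle\sum_{w=0}^L\binom Lwh_w\big(\rho(y_w,x_w)B_{x_w}+\rho(x_w,y_w)B_{y_w}\big)\Big\rangle$$

is attainable. As $L\to\infty$, the binomial law with parameters $L$ and $\frac12$ becomes uniform modulo $2N+2$. So these maps converge uniformly to (5). ■

**Proposition 7.** Let $K\subset\mathcal S$ be compact and let $X$ be a finite set of lotteries. Let $V(s)=(V_x(s))_{x\in X}$ be a probability vector which is continuous on $K$ and constant on $K\cap Z$. Then

$$\Big\langle\sum_{x\in X}V_x\,g(x)\,B_x\Big\rangle \tag{6}$$

is attainable on $K$.

**Proof.** We use the Stone–Weierstrass theorem in the following form. Given a family of continuous real functions on a compact space, a continuous function is a uniform limit of polynomials in them if it takes equal values at any two points which the family does not separate.

By Proposition 5 this applies to each $V_x$ and the functions $R/(1+R)$, where $R$ runs through all gains. Thus for $\eta>0$ there are gains $R_1,\dots,R_d$ and continuous functions $F_x$ on $[0,1]^d$ with

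$$|V_x-F_x(t_1,\dots,t_d)|\le\eta\ \text{ on }K,\qquad t_j=\frac{R_j}{1+R_j}.$$

Replacing $F_x$ by $\max(F_x,\eta)$, we may assume that $F_x>0$. Now approximate $F_x$ uniformly by its Bernstein polynomial of degree $D$ in each variable. This polynomial is

$$\sum_{\nu\in\{0,\dots,D\}^d}F_x(\nu/D)\prod_j\binom D{\nu_j}t_j^{\nu_j}(1-t_j)^{D-\nu_j}=\frac{\sum_\nu\alpha_{x\nu}R^\nu}{\prod_j(1+R_j)^D},$$

where $R^\nu=\prod_jR_j^{\nu_j}$ and the $\alpha_{x\nu}$ are positive constants. The denominator does not depend on $x$ and disappears on normalization. Since $g$ is bounded above and away from zero on $K$, the map (6) is a uniform limit of maps

$$\Big\langle\sum_{x,\nu}\alpha_{x\nu}R^\nu g(x)B_x\Big\rangle. \tag{7}$$

It remains to attain (7). Adding the layer $oo$ at both ends of a loop does not change its gain, so we may let all $d$ loops start at $oo$. For a large number $A$ and each pair $(x,\nu)$, form the following excursion from $oo$:

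1. For $j=1,\dots,d$, run through the $j$th loop $\nu_j$ times.
2. Step to the layer $xx$, and list it $\lceil A\alpha_{x\nu}\rceil$ times.
3. Return to the start by retracing all earlier steps.

Concatenate the excursions and apply Proposition 6. Each excursion starts and ends with $h=1$. Since $\tau(oo,xx)=g(x)$, every layer listed in the second step contributes $2R^\nu g(x)B_x$ to the sum in (5). The contribution of all other layers does not depend on $A$ and is bounded on $K$. As $A\to\infty$, the map (5) therefore converges uniformly to (7). ■

We can now state the first main result.

**Proposition 8.** Let $m,n\ge2$, let $K\subset\mathcal S\setminus Z$ be compact, and let $\Psi$ map $K$ to the laws on $\Delta_n$. The following statements are equivalent.

1. $\Psi$ is a uniform limit on $K$ of outcomes of GAs with population size $n$.
2. $\Psi$ is continuous and takes its values in $\mathcal B$.
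3. $\Psi$ is attainable, that is, it can be approximated for all crossover operators simultaneously.

**Proof.** Statement 3 clearly implies statement 1. Outcomes are continuous maps into the compact set $\mathcal B$, so statement 1 implies statement 2.

Assume statement 2. Cover $K$ by finitely many open sets, on each of which $\Psi$ is within $\varepsilon$ of a fixed finite mixture of laws $B_x$. A partition of unity yields a finite set $X$ and a continuous probability vector $(P_x(s))_{x\in X}$ with

$$\Big\|\Psi-\sum_xP_xB_x\Big\|\le\varepsilon\quad\text{on }K.$$

Apply Proposition 7 with $V_x$ proportional to $P_x/g(x)$. Since $K\cap Z$ is empty, it shows that $\sum_xP_xB_x$ is attainable. As $\varepsilon$ was arbitrary, so is $\Psi$. ■

The second main result has no exceptional set. Away from $Z$ we can steer the population to an equilibrium. On $Z$ our construction has no such control, but there (4) provides a potential, and selection climbs this potential toward an equilibrium by itself.

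**Proposition 9.** For every $m\ge2$ there are string lengths $l_n$, codings $c_n$, and mutation probabilities $\mu_n$, $n=2,3,\dots$, with the following property. Let $u$ be any positive continuous payoff function, and let the crossover operators be arbitrary. Under the limit distribution of the GA with population size $n$, the distance from the action frequencies to the set of equilibria of $u$ tends to zero in probability as $n\to\infty$.

**Proof.** We first construct the GA for a given $n$. Let $K_n$ be the compact set of arrays whose entries are all at least $n^{-2}$. For $s\in K_n$ put

$$r(x)=\max_anW_a(x)-1\ge0,\qquad G(s)=\frac{\int_\Delta r(x)g(x)\,dx}{\int_\Delta g(x)\,dx}.$$

The function $r$ has a zero, namely any equilibrium of the payoff function $W$. Both $r$ and $g$ are continuous on $K_n\times\Delta$. Riemann sums therefore give a finitely supported probability measure $\lambda$ with

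$$\frac{\int rg\,d\lambda}{\int g\,d\lambda}\le G(s)+\frac1n\quad\text{for all }s\in K_n.$$

Define

$$O_0=\Big\{s\in K_n:\ \max_{x,y}\Big|\log\frac{g(y)}{g(x)}-I(x,y)\Big|<1\Big\}.$$

This set is open in $K_n$ and, by (4), contains $K_n\cap Z$. Every other point of $K_n$ has an open neighborhood, disjoint from $Z$, on which $r(x)<1/n$ for one fixed lottery $x$. Choose finitely many such neighborhoods $O_1,\dots,O_N$, with lotteries $x_1,\dots,x_N$, which together with $O_0$ cover $K_n$.

Take a subordinate partition of unity $\psi_0,\dots,\psi_N$ and set

$$V(s)=\psi_0(s)\lambda+\sum_{i\ge1}\psi_i(s)\delta_{x_i},\qquad P_s=\langle g\,V(s)\rangle,$$

where $\delta_x$ is the unit mass at $x$. On $K_n\cap Z$ we have $V=\lambda$. By Proposition 7 we can choose $l_n$, $c_n$, and $\mu_n$ such that

$$\Big\|\Pi(s)-\int B_x\,dP_s(x)\Big\|\le\frac1n \tag{8}$$

for all $s\in K_n$ and all crossover operators. The measure $P_s$ is a convex combination of those among $\langle g\lambda\rangle,\delta_{x_1},\dots,\delta_{x_N}$ whose coefficient $\psi_i(s)$ is positive. Hence

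$$\int r\,dP_s\le\frac1n+G(s)\,\mathbf 1_{O_0}(s). \tag{9}$$

Now fix $u$, and for each $n$ let $s$ be its array of shares. Let $\kappa$ be the ratio of the largest to the smallest payoff. All shares lie between $1/(\kappa n)$ and $\kappa/n$. So $s\in K_n$ for $n\ge\kappa$, and we have $C\le\kappa/n$ and $r\le\kappa$. Put

$$d_a(x)=\frac{u_a(x)}{x^Tu(x)}-1.$$

By (1), $nW_a(x)-1$ is the expectation of $d_a$ at the frequencies formed by one action $a$ and $n-1$ draws from $x$. Uniform continuity and Chebyshev's inequality show that $nW_a-1\to d_a$ uniformly on $\Delta$.

Fix $\eta>0$ and let $F_a=\{x:d_a(x)\ge\eta\}$. Write $x_t=(1-t)x+te_a$. There is $t_0\in(0,1)$, independent of $n$, such that $d_a(x_t)\ge2\eta/3$ for all $a$, all $x\in F_a$, and $0\le t\le t_0$. For large $n$ we then have $nW_a(x_t)-1\ge\eta/2$. Since $e_a-x=(e_a-x_t)/(1-t)$, it follows that

$$I(x,x_{t_0})=\int_0^{t_0}\frac{2\,(nW_a(x_t)-1)}{(1-t)\,C(x_t)}\,dt\ge\frac{t_0\eta n}{\kappa}\qquad(x\in F_a).$$

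If $s\in O_0$, this gives $g(x)\le e^{1-t_0\eta n/\kappa}g(x_{t_0})$. The map $x\mapsto x_{t_0}$ sends $\Delta$ injectively into itself, with Jacobian $(1-t_0)^{m-1}$. Therefore

$$\int_{F_a}g\,dx\le(1-t_0)^{1-m}\,e^{1-t_0\eta n/\kappa}\int_\Delta g\,dx.$$

Outside the sets $F_a$ we have $r\le\eta+o(1)$. Thus $\limsup_n G(s)\mathbf 1_{O_0}(s)\le\eta$. As $\eta$ was arbitrary, (9) yields $\int r\,dP_s\to0$, and hence $\int\max_ad_a\,dP_s\to0$.

The function $\max_ad_a$ is continuous and nonnegative, and it vanishes exactly at the equilibria. So $P_s$ concentrates in every neighborhood of the set of equilibria. Under $B_x$, the mean squared distance of the frequencies from $x$ is at most $1/n$. Together with (8) this proves the claim. ■

The rate of convergence to the limit distribution is bounded in terms of $n$, $l_n$, and $\mu_n$ alone. Hence there are times $t_n$, independent of the game, such that Proposition 9 also holds for the population in generation $t_n$ or any later generation, whatever the initial population.

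We close this section by translating Proposition 8 into a statement about payoffs. It also covers static optimization problems.

**Corollary 1.** Let $\mathcal U$ be either the set of positive $m\times m$ payoff matrices or the set of positive state independent payoff vectors. Let $F:\mathcal U\to\Delta$ be Borel measurable, with $F(\theta U)=F(U)$ for all $\theta>0$. Then there is a sequence of GAs such that, for almost every $U\in\mathcal U$ and arbitrary crossover operators, the action frequencies under the limit distribution converge in probability to $F(U)$.

**Proof.** Let $n\ge m+2$. A payoff vector is determined up to a factor by its shares. The same holds for a nonsingular matrix $U$. Indeed, if $U'$ has the same shares, the quadratic forms

$$(Uz)_a(U'z)_b-(Uz)_b(U'z)_a$$

vanish at all points of $\Delta_n$ with positive coordinates. These points form a simplicial grid of order $n-m\ge2$, so the forms vanish identically. Every nonzero vector is then an eigenvector of $U^{-1}U'$, and $U'$ is a multiple of $U$.

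Equip $\mathcal U$ with a probability measure equivalent to Lebesgue measure. By Lusin's theorem and Proposition 4 there is a compact set $\mathcal U_n$ of probability at least $1-2^{-n}$ on which $F$ is continuous, and which contains no singular matrix and no payoffs with shares in $Z$. On the compact set of its share arrays, $\Psi(s(U))=B_{F(U)}$ is well defined and continuous.

By Proposition 8, choose a GA with population size $n$ whose outcome is within $1/n$ of $\Psi$. By the Borel–Cantelli lemma, almost every $U$ belongs to $\mathcal U_n$ for all large $n$. The law of large numbers completes the proof. ■

Thus one sequence of GAs selects the equilibrium with the highest average payoff in almost every matrix game, and another selects the one with the lowest. A third cooperates in almost every prisoner's dilemma, without being told which action is the cooperative one. A fourth finds the *worst* action of almost every static problem, although its selection operator always favors the fitter strings.

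## 5. Conclusion

We have asked how the limit distribution of a GA can depend on the economic system in which it runs. Outside a proper algebraic set of selection probabilities, and up to uniform approximation on compact sets, continuity and multinomial sampling are the only restrictions. Any further prediction about the long run behavior of genetic learning must therefore use assumptions on the coding or the mutation probability. On the other hand, the three standard operators suffice to learn equilibria in all games with finitely many actions and positive continuous payoffs, provided the coding is suitable and the mutation probability small.

Two questions remain open. First, we know no reversible array other than the neutral one, in which all shares equal $1/n$, but we have not proved that there is none. Second, our approximation arguments give no useful bounds on the string length or on the time needed to approach the limit distribution. It would be interesting to know which rules can be implemented with short strings.

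## References

[1] J. Arifovic, "Genetic Algorithm Learning and the Cobweb Model," *Journal of Economic Dynamics and Control*, **18** (1994) 3–28.

[2] S. Arigapudi, O. Edhan, Y. Heller, and Z. Hellman, "Mentors and Recombinators: Multi-Dimensional Social Learning," arXiv:2205.00278 (2022).

[3] J. Bergin and B. L. Lipman, "Evolution with State-Dependent Mutations," *Econometrica*, **64** (1996) 943–956.

[4] R. Cerf, "Asymptotic Convergence of Genetic Algorithms," *Advances in Applied Probability*, **30** (1998) 521–550.

[5] T. E. Davis and J. C. Principe, "A Markov Chain Framework for the Simple Genetic Algorithm," *Evolutionary Computation*, **1** (1993) 269–288.

[6] H. Dawid, "A Markov Chain Analysis of Genetic Algorithms with a State Dependent Fitness Function," *Complex Systems*, **8** (1994) 407–417.

[7] G. Debreu, "Excess Demand Functions," *Journal of Mathematical Economics*, **1** (1974) 15–21.

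[8] U. C. de Silva and J. Suzuki, "On the Stationary Distribution of GAs with Fixed Crossover Probability," in *Proceedings of the Genetic and Evolutionary Computation Conference* (ACM, 2005).

[9] C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan, "Limits on the Computational Expressivity of Non-Equilibrium Biophysical Processes," arXiv:2409.05827 (2024).

[10] D. P. Foster and H. P. Young, "Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent," *Theoretical Economics*, **1** (2006) 341–367.

[11] D. Fudenberg and L. A. Imhof, "Imitation Processes with Small Mutations," *Journal of Economic Theory*, **131** (2006) 251–262.

[12] J. García and A. Traulsen, "The Structure of Mutations and the Evolution of Cooperation," *PLoS ONE*, **7** (2012) e35287.

[13] S. Hart and A. Mas-Colell, "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *American Economic Review*, **93** (2003) 1830–1836.

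[14] S. Hart and A. Mas-Colell, "Stochastic Uncoupled Dynamics and Nash Equilibrium," *Games and Economic Behavior*, **57** (2006) 286–303.

[15] J. H. Holland, *Adaptation in Natural and Artificial Systems* (University of Michigan Press, Ann Arbor, 1975).

[16] M. Kandori, G. J. Mailath, and R. Rob, "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, **61** (1993) 29–56.

[17] S. Lessard and V. Ladret, "The Probability of Fixation of a Single Mutant in an Exchangeable Selection Model," *Journal of Mathematical Biology*, **54** (2007) 721–744.

[18] P. Lipka-Bartosik, G. Blasi, J. Lalueza Puértolas, G. Haack, M. Perarnau-Llobet, and N. Brunner, "Thermodynamic Networks: Harnessing Non-Equilibrium Steady States for Computation," arXiv:2605.15985 (2026).

[19] M. Manhart, A. Haldane, and A. V. Morozov, "A Universal Scaling Law Determines Time Reversibility and Steady State of Substitutions under Selection," *Theoretical Population Biology*, **82** (2012) 66–76.

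[20] A. E. Nix and M. D. Vose, "Modeling Genetic Algorithms with Markov Chains," *Annals of Mathematics and Artificial Intelligence*, **5** (1992) 79–88.

[21] F. Rousset, "A Minimal Derivation of Convergence Stability Measures," *Journal of Theoretical Biology*, **221** (2003) 665–668.

[22] G. Sella and A. E. Hirsh, "The Application of Statistical Physics to Evolutionary Biology," *Proceedings of the National Academy of Sciences*, **102** (2005) 9541–9546.
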